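\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}_0}
\newcommand{\hG}{\hat G}
\newcommand{\hH}{\hat H}
\newcommand{\hL}{\hat L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Linear Quadratic Synchronization by ADMM: Dynamics-Free Convergence Conditions and Sharp Horizon Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes the alternating direction method of multipliers (ADMM) of Wang, Duan, Wang and Chen for finite-horizon linear quadratic synchronization on a connected undirected graph. Two matrix inequalities on its parameters are shown to be necessary and sufficient for convergence under all linear agent dynamics. For such admissible parameters, an explicit linear rate holds under arbitrary feasible closed convex local constraints on inputs and states. For the unconstrained problem, the best time constant over all admissible parameters is determined up to a factor depending only on the number and dimension of the agents. If the terminal weights are dominated by the stage weights, this time constant either stays bounded or grows linearly with the horizon, and an algebraic test decides which. By contrast, the original convergence condition forces exponential growth whenever an agent has a controllable and observable mode outside the unit circle. An implementation with one exchange between neighbors per iteration attains the same optimal orders in the horizon.
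\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization; Synchronization; ADMM; Linear Convergence; Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
In linear quadratic synchronization, networked agents choose a common target together with the inputs that steer them towards it. The cost adds tracking errors and control energy over a horizon of $\cN$ steps. Accurate synchronization calls for a long horizon, so it matters how the number of iterations of a distributed design method depends on $\cN$.

Wang, Duan, Wang and Chen \cite{WDWC} solve this problem by a proximal ADMM that alternates between targets and inputs. Their main theorem gives convergence, without a rate, if the proximal weights satisfy
\begin{equation}\label{e:old}
G_i>0,\qquad H_i>\Big(L_\delta+\frac{L_\delta^2}{2\sigma}\Big)I .
\end{equation}
Here $\sigma$ is the least eigenvalue of the input weights, and $L_\delta$ is a Lipschitz constant for the gradient of the tracking cost. For unstable agents, $L_\delta$ can be exponential in $\cN$. An accelerated variant is developed in \cite{Wang22}, and a gradient projection ADMM for constrained agents in \cite{Bai24}. The recent projected primal--dual method of \cite{Bai26} also allows constraints on the target. Its step sizes are limited by local Lipschitz constants, and its proved rate is an ergodic $O(1/q)$ after $q$ iterations.

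The general theory of ADMM gives further information. Condition \eqref{e:old} comes from the analysis of coupled objectives in \cite{GZ}. For quadratic couplings, convergence with positive semidefinite proximal weights is proved in \cite{Cui,CLLY}, with sublinear rates. In particular, \cite[Theorem~1]{CLLY} already shows that the large lower bound on $H_i$ is unnecessary. Sufficient conditions with indefinite weights are given in \cite{LST} for separable objectives, and in \cite{CLST} for a symmetric Gauss--Seidel scheme with a coupled objective. For separable objectives, a linear rate under metric subregularity is proved in \cite{ZWZ}. The sharp amount of indefiniteness for the one-block augmented Lagrangian method is found in \cite{HMY}. Explicit linear rates for consensus ADMM with smooth strongly convex local costs appear in \cite{Shi}, and horizon-independent preconditioning of a single predictive controller is studied in \cite{MKC}. These results do not determine the exact parameter range of the method in \cite{WDWC}, nor its best rate as $\cN$ grows.

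Both questions are addressed here, for parameters that stay fixed during the iteration. There are three contributions.
\begin{enumerate}
\item The parameters for which the method converges under all dynamics are characterized exactly and called \emph{admissible}. For each admissible choice, an explicit global linear rate is proved (Theorem~\ref{t:main}). It allows singular state weights and closed convex local constraints on inputs and states, and it involves neither $L_\delta$ nor an error bound constant.
\item For the unconstrained problem, the best time constant over all admissible parameters lies between $\kappa/(8Nn)$ and $224\kappa$ (Theorem~\ref{t:rate}). Here $N$ is the number of agents, $n$ is their dimension, and $\kappa$ is a generalized eigenvalue of two $n\times n$ matrices. When the stage weights dominate the terminal weights, $\kappa$ is either bounded or of order $\cN$. Under \eqref{e:old}, the time constant is at least of order $\cN^2$, and at least of order $|p|^{4\cN}$ if a weighted transfer matrix has a pole $p$ with $|p|>1$ (Theorem~\ref{t:horizon}).
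\item Under the same domination assumption, $O(\kappa\log(1/\varepsilon))$ iterations suffice for relative accuracy $\varepsilon$ with only one exchange between neighbors per iteration (Theorem~\ref{t:dist}). The hidden constant is independent of the horizon, the dynamics and the constraints. The implementation in \cite{WDWC} runs a differential equation to equilibrium in each iteration.
\end{enumerate}

Section~\ref{s:pre} states the problem. Section~\ref{s:cen} gives the convergence conditions and rates, and Section~\ref{s:dis} the distributed implementation. Section~\ref{s:ex} treats two examples, and Section~\ref{s:con} concludes. The two longer proofs are in the appendices.

For a symmetric matrix $X$, the notation $X>0$ ($X\ge0$) means positive definite (semidefinite), and $\|v\|_X^2=v^TXv$. Vectors $v,w$ are $X$-orthogonal if $v^TXw=0$. The least eigenvalue and the least positive eigenvalue are written $\sigma_{\min}$ and $\sigma_{\min}^+$. The symbols $\col$, $\diag$ and $\otimes$ denote stacking, block diagonal matrices and the Kronecker product.

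\section{Preliminaries and Problem Formulation}\label{s:pre}
There are $N\ge2$ agents
\begin{equation}\label{e:sys}
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad x_i(k)\in\mathbb R^n,\quad u_i(k)\in\mathbb R^m,
\end{equation}
with given initial states. They communicate over a connected undirected graph with weights $a_{ij}$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $\mathcal L$. Put $L=\mathcal L\otimes I_n$ and $\ell=\sigma_{\min}^+(\mathcal L)$.

Agent $i$ has an input sequence $u_i=\col\{u_i(0),\dots,u_i(\cN-1)\}$, a target $z_i\in\mathbb R^n$ and a cost
\[
J_i(u_i,z_i)=\sum_{k=0}^{\cN-1}\Big(\|x_i(k)-z_i\|_{Q_i}^2+\|u_i(k)\|_{R_i}^2\Big)+\|x_i(\cN)-z_i\|_{Q_{i\cN}}^2 .
\]
Throughout, $\cN\ge1$, $Q_i\ge0$, $Q_{i\cN}\ge0$, $R_i>0$, and the state weights are not all zero. Let $U=\col\{u_i\}$, $Z=\col\{z_i\}$ and $J=\sum_iJ_i$.

\begin{problem}\label{p:1}
Given nonempty closed convex sets $\mathbb U_i\subseteq\mathbb R^{m\cN}$, minimize $J(U,Z)$ subject to \eqref{e:sys}, $U\in\mathbb U=\prod_i\mathbb U_i$ and $LZ=0$.
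\end{problem}

\begin{remark}
The problem of \cite{WDWC} is the \emph{unconstrained} case $\mathbb U_i=\mathbb R^{m\cN}$. Since states are affine in inputs, $\mathbb U_i$ can express any feasible closed convex constraints on the trajectory of agent $i$. Additional constraints on $z_i$ are not considered.
\end{remark}

Set
\[
W_i=\cN Q_i+Q_{i\cN},\qquad W=\diag\{W_i\},\qquad R=\diag\{I_\cN\otimes R_i\}.
\]
Stack the vectors $Q_i^{1/2}x_i(k)$, $k<\cN$, and $Q_{i\cN}^{1/2}x_i(\cN)$, and write the result as $\Gamma U+b$. Let $EZ$ be the same stack with $z_i$ in place of each $x_i(k)$. Then
\begin{equation}\label{e:J}
J(U,Z)=\|\Gamma U+b-EZ\|^2+\|U\|_R^2,\qquad E^TE=W .
\end{equation}
Define $P=\Gamma^T\Gamma+R$, $C=\Gamma^TE$ and $S=W-C^TP^{-1}C=\diag\{S_i\}$. Thus
\begin{equation}\label{e:S}
\|z\|_S^2=\min_u\big\{\|\Gamma u-Ez\|^2+\|u\|_R^2\big\},
\end{equation}
with minimizer $u=P^{-1}Cz$. This is the least unconstrained cost of tracking $z$ from zero initial states. Finally, let $\cZ=\ker W\cap\ker L$.

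\begin{lemma}\label{l:basic}
One has $Q_i\le S_i\le W_i$ and $\ker S=\ker W$. Problem~\ref{p:1} has a solution $(U^\star,Z^\star)$, where $U^\star$ is unique and $Z^\star$ ranges over a translate of $\cZ$. There is a multiplier $\Lambda^\star$ with
\begin{equation}\label{e:mult}
L\Lambda^\star=2E^T(\Gamma U^\star+b-EZ^\star).
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{e:S}, the terms with $k=0$ give $S_i\ge Q_i$, and the choice $u=0$ gives $S\le W$. If the minimum is zero, then $u=0$ and hence $Ez=0$.

Minimizing \eqref{e:J} over $Z\in\ker L$ is a least squares problem whose solutions form a translate of $\cZ$. Its value is a strongly convex quadratic function of $U$, which has a unique minimizer in $\mathbb U$. At a solution, $\nabla_ZJ$ is orthogonal to $\ker L$, which gives \eqref{e:mult}.
\end{proof}

By Lemma~\ref{l:basic}, the number
\begin{equation}\label{e:kappa}
\kappa=\min\Big\{t:\ \sum_iW_i\le t\sum_iS_i\Big\}
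\end{equation}
is finite and at least one. It does not depend on the graph, the initial states or the constraints.

\section{The Centralized Algorithm for Synchronization Control}\label{s:cen}
For $\rho>0$, the augmented Lagrangian is
\[
L_\rho(U,Z,\Lambda)=J(U,Z)+\Lambda^TLZ+\tfrac\rho2Z^TLZ .
\]
Algorithm~\ref{a:1} is that of \cite{WDWC}, where $G=\diag\{G_i\}$ and $H=\diag\{I_\cN\otimes H_i\}$. Here the set $\mathbb U$ is included, and $G,H$ may be any symmetric matrices.

\begin{algorithm}[htb]
\caption{Centralized ADMM for Problem~\ref{p:1}}\label{a:1}
From any $U^0,Z^0,\Lambda^0$, compute for $q=0,1,\dots$
\begin{align*}
Z^{q+1}&=\arg\min_Z\big\{L_\rho(U^q,Z,\Lambda^q)+\tfrac12(Z-Z^q)^TG(Z-Z^q)\big\},\\
U^{q+1}&=\arg\min_{U\in\mathbb U}\big\{L_\rho(U,Z^{q+1},\Lambda^q)+\tfrac12(U-U^q)^TH(U-U^q)\big\},\\
\Lambda^{q+1}&=\Lambda^q+\rho Z^{q+1}.
\end{align*}
\end{algorithm}

Write $(u,z,\lambda)=(U^q-U^\star,Z^q-Z^\star,\Lambda^q-\Lambda^\star)$, and use a superscript $+$ for iteration $q+1$. The optimality conditions give
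\begin{subequations}\label{e:err}
\begin{align}
2E^T(Ez^+-\Gamma u)+G(z^+-z)+L\lambda^+&=0,\label{e:eZ}\\
\big\langle u^+,\,2\Gamma^T(\Gamma u^+-Ez^+)+2Ru^++H(u^+-u)\big\rangle&\le0,\label{e:eU}\\
L(\lambda^+-\lambda-\rho z^+)&=0.\label{e:eL}
\end{align}
\end{subequations}
Inequality \eqref{e:eU} is the sum of the variational inequalities for $U^{q+1}$ and $U^\star$, each tested at the other point. In the unconstrained case, the second argument of its inner product is zero.

Put $\hL=\rho L/4$, and call $(G,H,\rho)$ \emph{admissible} if
\begin{equation}\label{e:adm}
\hG:=G+W+\hL>0,\qquad \hH:=H+R>0 .
\end{equation}
For instance, the local conditions $G_i>-(\cN Q_i+Q_{i\cN})$ and $H_i>-R_i$ suffice for every $\rho>0$. For admissible parameters, let $g,h\ge1$ be the least numbers with
\[
W+\hL\le g\hG,\qquad h^{-1}R\le\hH\le hR,
\]
and let $\alpha,\chi\ge1$ be the least numbers with
\begin{align}
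\|v\|_{\hG}^2&\le\alpha\|v\|_{S+\hL}^2&&\text{for all $v$ that are $\hG$-orthogonal to }\cZ,\label{e:alpha}\\
\|v\|_{\hG}^2&\le\chi\|v\|_{\hL}^2&&\text{for all $v$ that are $\hG$-orthogonal to }\ker L.\label{e:chi}
\end{align}
They are finite because $\ker(S+\hL)=\cZ$. The main result is as follows; its proof is in Appendix~\ref{ap:main}.

\begin{theorem}\label{t:main}
Fix the graph, the horizon, the weights and $(G,H,\rho)$.
\begin{enumerate}
\item[(i)] Suppose that \eqref{e:adm} holds. For all dynamics, all sets $\mathbb U_i$ and all initial points, Algorithm~\ref{a:1} is well defined. The pair $(U^q,Z^q)$ converges to the solution whose $Z^\star$ is nearest to $Z^0$ in $\|\cdot\|_{\hG}$. The errors relative to this solution, measured by
\[
V^q=\|2\Gamma u-Ez\|^2+\|u\|_{R+\hH}^2+\|z\|_{\hG+\hL}^2+\rho^{-1}\|\lambda\|_L^2,
\]
satisfy
\begin{equation}\label{e:contr}
V^{q+1}\le(1-1/\Theta)V^q\quad(q\ge0),\qquad \Theta=g(9h\alpha+\chi).
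\end{equation}
\item[(ii)] Suppose that \eqref{e:adm} fails. For the unconstrained problem with all $B_i=0$, either a subproblem has no unique minimizer, or $(U^q,Z^q)$ fails to converge from some initial point.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{e:adm} contains \eqref{e:old} and every positive semidefinite choice with uniquely solvable subproblems, which is the range covered by \cite{CLLY}. The margin $\rho L/4$ corresponds to the one-block threshold of \cite{HMY}, and margins of half a Hessian occur in \cite{LST,CLST}. Theorem~\ref{t:main} shows that the three margins $W$, $\hL$ and $R$ can be used in full at the same time, despite the coupling. The constant $\Theta$ is independent of the constraints, and the dynamics enter it only through $S$.
\end{remark}

To compare parameter choices on the unconstrained problem, define the asymptotic convergence factor and the \emph{time constant} by
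\[
r=\sup_{U^0,Z^0,\Lambda^0}\ \limsup_{q\to\infty}\|(u,z,L\lambda)\|^{1/q},\qquad \tau=\frac1{1-r}.
\]
Neither depends on the norm. For admissible parameters, \eqref{e:contr} gives $\tau\le2\Theta$. Let $\tau^\star$ be the infimum of $\tau$ over all admissible parameters, and put
\[
\overline w=\|W\|,\qquad \underline w=\sigma_{\min}^+\Big(\frac1N\sum_iW_i\Big)\le\overline w .
\]
The next theorem is proved in Appendix~\ref{ap:rate}.

\begin{theorem}\label{t:rate}
Let $(G,H,\rho)$ be admissible.
\begin{enumerate}
\item[(i)] If $H=0$ and $0\le G\le\gamma I$, then
\begin{equation}\label{e:upper}
\Theta\le28\Big(1+\frac\gamma{\underline w}\Big)\Big(1+\frac{4(\overline w+\gamma)}{\rho\ell}\Big)\kappa .
\end{equation}
\item[(ii)] For every unconstrained instance,
\begin{equation}\label{e:lower}
\tau\ge\frac1{8Nn}\Big(\kappa+\frac{4\sigma_{\min}(S)}{\rho\ell}\Big).
\end{equation}
\item[(iii)] For every unconstrained instance, $\tau\ge1+\eta$ whenever $\eta>0$ and $v^THv\ge2\eta\,v^TPv$ on a subspace of dimension greater than $Nn$.
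\end{enumerate}
In particular, $G=\underline wI$, $H=0$ and $\rho=8\overline w/\ell$ give $\Theta\le112\kappa$, and
\begin{equation}\label{e:two}
\frac{\kappa}{8Nn}\le\tau^\star\le224\,\kappa .
\end{equation}
\end{theorem}

It remains to find how $\kappa$ grows. Call $\xi\in\mathbb R^n$ a \emph{free target} if $Q_j\xi\ne0$ for some $j$, and each agent $i$ has a state $\xi_i$, reachable from the origin without constraints, such that
\begin{equation}\label{e:free}
Q_iA_i^k\xi_i=Q_i\xi,\qquad k=0,\dots,n .
\end{equation}
If all agents are controllable and all $Q_i>0$, this says that $\xi\ne0$ and $A_i\xi=\xi$ for every $i$.

\begin{theorem}\label{t:horizon}
Consider the unconstrained problem. Let $\cN$ vary while the graph, the dynamics and all weights stay fixed, and assume $Q_{i\cN}\le\beta Q_i$ for all $i$ and some $\beta\ge0$. The following hold with positive constants $c,c'$ independent of $\cN$.
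\begin{enumerate}
\item[(i)] If there is no free target, then $\kappa$ and $\tau^\star$ are at most $c'$.
\item[(ii)] If there is a free target, then $\kappa$ and $\tau^\star$ lie between $c\cN$ and $c'\cN$.
\item[(iii)] Every choice satisfying \eqref{e:old}, with any $\rho>0$, has $\tau\ge c(\cN^2+\|\Gamma\|^4)$. If some $Q_i^{1/2}(\zeta I-A_i)^{-1}B_i$ has a pole $p$ with $|p|>1$, then every such choice has $\tau\ge c|p|^{4\cN}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{l:basic} gives $W_i\le(\cN+\beta)Q_i\le(\cN+\beta)S_i$. Hence, for all dynamics,
\begin{equation}\label{e:univ}
1\le\kappa\le\cN+\beta .
\end{equation}
Since also $\tau\ge1$, it suffices to consider $\cN\ge2n$. By \eqref{e:two}, only $\kappa$ needs to be estimated in (i) and (ii).

(i) Let $\psi(\xi)$ be the minimum of
\[
\sum_{i=1}^N\sum_{k=0}^n\big(\|x_i(k)-\xi\|_{Q_i}^2+\|u_i(k)\|_{R_i}^2\big)
\]
over all inputs and all initial states reachable from the origin. This is a least squares problem, so the minimum is attained and $\psi$ is a positive semidefinite quadratic form. If $\psi(\xi)=0$, the minimizing inputs vanish and \eqref{e:free} holds. As there is no free target, $Q_i\xi=0$ for all $i$. Therefore $\psi(\xi)\ge c_1\sum_i\|\xi\|_{Q_i}^2$ for some $c_1>0$.

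The trajectories in \eqref{e:S} start at the origin, and the times $0,\dots,\cN-1$ contain $\lfloor\cN/(n+1)\rfloor$ disjoint windows of length $n+1$. Thus
\[
\sum_iS_i\ge c_1\Big\lfloor\frac{\cN}{n+1}\Big\rfloor\sum_iQ_i,
\]
and $\kappa$ is bounded.

(ii) Let $\xi$ be a free target. Then $Q_iA_i^k(A_i-I)\xi_i=0$ for $k<n$, and hence for all $k$ by the Cayley--Hamilton theorem. So \eqref{e:free} holds for all $k\ge0$. Steer agent $i$ from the origin to $\xi_i$ in $n$ steps and apply zero input afterwards. No cost accrues from time $n$ on, including the terminal cost, because $Q_{i\cN}\le\beta Q_i$. Thus $\sum_i\|\xi\|_{S_i}^2$ is bounded, whereas $\sum_i\|\xi\|_{W_i}^2\ge\cN\sum_i\|\xi\|_{Q_i}^2>0$. Together with \eqref{e:univ}, this proves (ii).

(iii) The Hessian of the tracking cost has diagonal blocks $2\Gamma^T\Gamma$ and $2W$, so
\[
L_\delta\ge2\max\big\{\|\Gamma\|^2,\ \cN\max_i\|Q_i\|\big\}.
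\]
Inputs supported on the last $n+1$ time steps form a subspace of dimension $Nm(n+1)>Nn$. On it, $v^TPv\le c_2\|v\|^2$ with $c_2$ independent of $\cN$. Theorem~\ref{t:rate}(iii) and \eqref{e:old} give $\tau\ge L_\delta^2/(4\sigma c_2)$, which is the first claim.

For the second, let $(A_0,B_0,C_0)$ be a minimal realization of the transfer matrix, and let $k=\cN-2n$. Each block of the Hankel matrix $[C_0A_0^{k+j+l}B_0]_{j,l=0}^{n-1}$ is a block of $\Gamma$, so its norm is at most $n\|\Gamma\|$. It also equals $\mathcal OA_0^k\mathcal C$, where the observability matrix $\mathcal O$ is injective and the controllability matrix $\mathcal C$ is surjective. Since $\|A_0^k\|\ge|p|^k$, it follows that $\|\Gamma\|\ge c_3|p|^{\cN}$ for some $c_3>0$.
\end{proof}

\begin{remark}\label{r:scope}
The lower bounds concern Algorithm~\ref{a:1} with fixed admissible parameters. They do not apply to accelerated methods such as \cite{KSR}, or to inadmissible weights tailored to one model. For example, without constraints and with $\cZ=\{0\}$, the choice $G=2(S-W)$, $H=0$ turns \eqref{e:eZ} into $2Sz^++L\lambda^+=0$ for $q\ge1$. This is the method of multipliers with the inputs eliminated, which is arbitrarily fast for large $\rho$. If $\kappa\ge2$, however, this choice violates $\hG>0$, and it fails for some constraint sets (Remark~\ref{r:nec}).
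\end{remark}

\section{Distributed Synchronization Control}\label{s:dis}
With block diagonal $G$, the $Z$-step couples all agents. Since Theorem~\ref{t:main} allows any symmetric $G$, the coupling can be cancelled by the signless Laplacian, a device familiar from decentralized ADMM \cite{Shi,DLM}. Let $\Delta=\diag\{d_iI_n\}$ and take
\begin{equation}\label{e:Gdist}
G=\rho(2\Delta-L),\qquad H=0 .
\end{equation}
Write $L\Lambda^q=\col\{y_i^q\}$, and let $x_i^q$ be the trajectory generated by $u_i^q$. Algorithm~\ref{a:1} then reads
\begin{subequations}\label{e:dist}
\begin{align}
z_i^{q+1}&=(W_i+\rho d_iI)^{-1}\Big[\sum_{k=0}^{\cN-1}Q_ix_i^q(k)+Q_{i\cN}x_i^q(\cN)-\frac{y_i^q}2+\frac\rho2\sum_ja_{ij}(z_i^q+z_j^q)\Big],\label{e:dZ}\\
u_i^{q+1}&=\arg\min_{u_i\in\mathbb U_i}J_i(u_i,z_i^{q+1}),\label{e:dU}\\
y_i^{q+1}&=y_i^q+\rho\sum_ja_{ij}(z_i^{q+1}-z_j^{q+1}).\label{e:dL}
\end{align}
\end{subequations}
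For unstable agents, a poor choice of $U^0$ can make $V^0$ exponential in $\cN$. The initialization in the next theorem avoids this.

\begin{theorem}\label{t:dist}
For every $\rho>0$ and every initial point with $\sum_iy_i^0=0$, iteration \eqref{e:dist} converges linearly to a solution $(U^\star,Z^\star)$ of Problem~\ref{p:1}. Suppose further that $Q_{i\cN}\le\beta Q_i$, $\rho=\cN$, $z_i^0=y_i^0=0$, and $u_i^0$ minimizes $J_i(\cdot,0)$ over $\mathbb U_i$. Then, with $J^\star$ the optimal cost,
\begin{equation}\label{e:distrate}
\|\Gamma(U^q-U^\star)\|^2+\|U^q-U^\star\|_R^2+\cN\|Z^q-Z^\star\|^2
\le c\Big(1-\frac1{c\kappa}\Big)^q\big(J^\star+\cN\|Z^\star\|^2\big),
\end{equation}
where $c>1$ depends only on the graph, the matrices $Q_i$ and $\beta$.
\end{theorem}
\begin{proof}
Since $0\le L\le2\Delta$, one has $0\le G\le\gamma I$ with $\gamma=2\rho\max_id_i$, and $\hG\ge W+\rho\Delta/2>0$. The condition $\sum_iy_i^0=0$ says that $\col\{y_i^0\}=L\Lambda^0$ for some $\Lambda^0$. Theorem~\ref{t:main} gives the first claim.

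Below, the constants $c_j$ depend only on the graph, the $Q_i$ and $\beta$. The matrices $\sum_iW_i\ge\cN\sum_iQ_i$ have the same kernel, so
\[
\cN\sigma_{\min}^+\Big(\frac1N\sum_iQ_i\Big)\le\underline w\le\overline w\le(1+\beta)\cN\max_i\|Q_i\| .
\]
With $\rho=\cN$, \eqref{e:upper} gives $\Theta\le c_1\kappa$. Also $c_2^{-1}\cN I\le\hG\le\hG+\hL\le c_2\cN I$. Since $2\|\Gamma u\|^2\le\|2\Gamma u-Ez\|^2+\|z\|_W^2$, the left side of \eqref{e:distrate} is at most $c_3V^q$.

By the choice of $U^0$, inequality \eqref{e:eU} with $H=0$ holds for the initial errors $(u^0,z^0)$ in place of $(u^+,z^+)$. It can be rewritten as
\[
\|2\Gamma u^0-Ez^0\|^2+4\|u^0\|_R^2\le\|z^0\|_W^2 .
\]
By \eqref{e:mult}, $\|\Lambda^\star\|_L^2\le\|L\Lambda^\star\|^2/\ell\le4\overline wJ^\star/\ell$. As $z^0=-Z^\star$ and $L\Lambda^0=0$, these bounds give $V^0\le c_4(J^\star+\cN\|Z^\star\|^2)$. Now apply \eqref{e:contr}.
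\end{proof}

The resulting design is Algorithm~\ref{a:2}. Under the assumptions of Theorem~\ref{t:dist}, \eqref{e:univ} shows that $O(\cN\log(1/\varepsilon))$ exchanges bring the error in \eqref{e:distrate} below $\varepsilon(J^\star+\cN\|Z^\star\|^2)$ for $0<\varepsilon\le1/2$, uniformly over dynamics and constraints. For fixed agents without a free target, $O(\log(1/\varepsilon))$ exchanges suffice for every horizon. The cost of the local problem \eqref{e:dU} still depends on $\cN$.

\begin{algorithm}[htb]
\caption{Distributed Design with One Exchange per Iteration}\label{a:2}
\begin{algorithmic}[1]
\State Each agent $i$ sets $\rho=\cN$, $z_i^0=y_i^0=0$ and $u_i^0=\arg\min_{\mathbb U_i}J_i(\cdot,0)$.
\For{$q=0,1,\dots$, at all agents in parallel}
\State Compute $z_i^{q+1}$ by \eqref{e:dZ} and send it to the neighbors.
\State Solve the local tracking problem \eqref{e:dU}.
\State Compute $y_i^{q+1}$ by \eqref{e:dL}.
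\EndFor
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{s:ex}
The two three-agent examples of \cite{WDWC} are treated analytically, without constraints.

\subsection{A Homogeneous System}
Let
\[
A_i=\begin{bmatrix}a&1\\0&a'\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q_i=Q_{i\cN}=I_2,\qquad R_i=1 .
\]
The agents are controllable, so a free target exists exactly when $a=1$ or $a'=1$. A constant input shows that $\|\Gamma\|$ is at least of order $\cN$ for $(a,a')=(0.2,1)$, and at least of order $\cN^2$ for $(1,1)$. Theorem~\ref{t:horizon} then gives Table~\ref{tab}.

\begin{table}[htb]
\centering
\caption{Growth of the Time Constant, up to Constant Factors}\label{tab}
\begin{tabular}{c|c|c}
\hline
$(a,a')$ & Lower bound on $\tau$ under \eqref{e:old} & Exact order of $\tau^\star$\\
\hline
$(0.2,0.2)$ & $\cN^2$ & $1$\\
$(0.2,1)$ & $\cN^4$ & $\cN$\\
$(1,1)$ & $\cN^8$ & $\cN$\\
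$(1.2,1)$ & $1.2^{4\cN}$ & $\cN$\\
$(2,1)$ & $16^{\cN}$ & $\cN$\\
\hline
\end{tabular}
\end{table}

\subsection{A Heterogeneous System}
In the second example, $n=3$, $R_i=I_2$, and every state weight has the first coordinate axis as its kernel. The matrix $A_3$ has eigenvalues $0.3$, $1.2$ and $0.4$. By the Cayley--Hamilton theorem, \eqref{e:free} implies $\det(I-A_3)Q_3\xi=0$, so $Q_i\xi=0$ for all $i$. There is thus no free target, and the rate of Algorithm~\ref{a:2} is uniform in $\cN$.

On the other hand, $A_1$ is entrywise nonnegative with $(2,2)$ entry $2.4$, the first column of $B_1$ is $[0,1,1]^T$, and $Q_1=\diag\{0,8,13\}$. Hence $\|\Gamma\|^2\ge8\cdot2.4^{2(\cN-2)}$. At the horizon $\cN=50$ used in \cite{WDWC}, condition \eqref{e:old} requires $H_i>10^{75}I$. The parameters simulated there, with $H_i=10^3I$, violate \eqref{e:old} but are admissible.

\section{Conclusions}\label{s:con}
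The ADMM for linear quadratic synchronization converges under all dynamics exactly when \eqref{e:adm} holds, and it then converges linearly under closed convex local trajectory constraints. Without constraints, its best admissible time constant is $\kappa$ up to a factor depending on $Nn$. When the stage weights dominate the terminal weights, that time constant is of order $\cN$ if the agents share a free target and is bounded otherwise. One exchange per iteration suffices to attain these orders.

\appendices
\section{Proof of Theorem~\ref{t:main}}\label{ap:main}
Write $\bar u=(u+u^+)/2$ and $\delta u=u^+-u$, and define $\bar z,\delta z$ in the same way. Put
\[
e=\Gamma u-E\bar z,\qquad \omega=\lambda^+-\tfrac\rho4\delta z .
\]
Substituting $G=\hG-W-\hL$ turns \eqref{e:eZ} into
\begin{equation}\label{e:Z2}
-2E^Te+\hG\delta z+L\omega=0 .
\end{equation}
The proof rests on the following dissipation inequality.

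\begin{lemma}\label{l:diss}
For admissible parameters, $V^q-V^{q+1}\ge D$, where
\[
D=4\|e\|^2+D_u+\|\delta z\|_{\hG}^2+4\|\bar z\|_{\hL}^2,\qquad D_u=4\|\bar u\|_R^2+\|\delta u\|_{\hH}^2 .
\]
\end{lemma}
\begin{proof}
Take the inner product of \eqref{e:Z2} with $2z^+$ and add twice \eqref{e:eU}. Since $2Ru^++H\delta u=2R\bar u+\hH\delta u$, the left sides of the following five identities have a nonpositive sum. Here $[f]$ denotes the value of $f$ at iteration $q+1$ minus its value at iteration $q$.
\begin{align*}
-4\langle Ez^+,e\rangle+4\langle\Gamma u^+,\Gamma u^+-Ez^+\rangle&=\big[\|2\Gamma u-Ez\|^2\big]+4\|e\|^2,\\
2\langle z^+,\hG\delta z\rangle&=\big[\|z\|_{\hG}^2\big]+\|\delta z\|_{\hG}^2,\\
2\langle u^+,\hH\delta u\rangle&=\big[\|u\|_{\hH}^2\big]+\|\delta u\|_{\hH}^2,\\
4\langle u^+,R\bar u\rangle&=\big[\|u\|_R^2\big]+4\|\bar u\|_R^2,\\
2\langle z^+,L\omega\rangle&=\big[\rho^{-1}\|\lambda\|_L^2+\|z\|_{\hL}^2\big]+4\|\bar z\|_{\hL}^2 .
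\end{align*}
The first follows by expanding the squares with $2\Gamma u-Ez=2e+Ez^+$. The next three are direct expansions. For the last, \eqref{e:eL} gives $2\langle z^+,L\lambda^+\rangle=[\rho^{-1}\|\lambda\|_L^2]+\rho\|z^+\|_L^2$, and
\[
\rho\|z^+\|_L^2-\tfrac\rho2\langle z^+,L\delta z\rangle=4\langle z^+,\hL\bar z\rangle=\big[\|z\|_{\hL}^2\big]+4\|\bar z\|_{\hL}^2 .
\]
The five right sides add up to $V^{q+1}-V^q+D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) The subproblems have Hessians $2W+\rho L+G\ge\hG$ and $2P+H\ge\hH$, so they are uniquely solvable. By the choice of $Z^\star$, the initial error $Z^0-Z^\star$ is $\hG$-orthogonal to $\cZ$. By \eqref{e:Z2}, so is every $\delta z$. Hence \eqref{e:alpha} applies to $\bar z$. In view of Lemma~\ref{l:diss}, it suffices to prove $V^q\le\Theta D$.

From $u=\bar u-\delta u/2$ and the definition of $h$,
\begin{equation}\label{e:b1}
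\|u\|_R^2\le\tfrac h2D_u,\qquad\|u\|_{\hH}^2\le\tfrac h2D_u .
\end{equation}
By \eqref{e:S}, $\|\bar z\|_S^2\le\|e\|^2+\|u\|_R^2$. Thus $\|\bar z\|_{S+\hL}^2\le\frac h2(D-\|\delta z\|_{\hG}^2)$, and \eqref{e:alpha} gives
\begin{equation}\label{e:b2}
\max\{\|z\|_{\hG}^2,\|z^+\|_{\hG}^2\}\le2\|\bar z\|_{\hG}^2+\tfrac12\|\delta z\|_{\hG}^2\le h\alpha D .
\end{equation}
Using $W+\hL\le g\hG$, one obtains
\begin{align}
\|2\Gamma u-Ez\|^2=\|2e+Ez^+\|^2&\le8\|e\|^2+2g\|z^+\|_{\hG}^2\le(2+2gh\alpha)D,\label{e:b3}\\
\|z\|_{\hL}^2&\le2\|\bar z\|_{\hL}^2+\tfrac g2\|\delta z\|_{\hG}^2\le\tfrac g2D.\label{e:b4}
\end{align}

For the multiplier, let $\omega'$ be the component of $\omega$ that is $\hG$-orthogonal to $\ker L$. By \eqref{e:Z2} and \eqref{e:chi},
\[
\|\omega\|_L^2=\langle\omega',2E^Te-\hG\delta z\rangle
\le\|\omega'\|_{\hG}\big(2\sqrt g\|e\|+\|\delta z\|_{\hG}\big)
\le\sqrt{\chi\rho/4}\,\|\omega\|_L\sqrt{2gD}.
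\]
So $\rho^{-1}\|\omega\|_L^2\le g\chi D/2$. Since $L\lambda=L(\omega-\rho\bar z-\frac\rho4\delta z)$,
\begin{equation}\label{e:b5}
\rho^{-1}\|\lambda\|_L^2\le g\chi D+2\big(2\|\bar z\|_{\hL}+\tfrac12\|\delta z\|_{\hL}\big)^2\le\big(g\chi+2+\tfrac g2\big)D .
\end{equation}
Adding \eqref{e:b1}--\eqref{e:b5} and using $g,h,\alpha\ge1$ yields
\[
V^q\le(4+g+h+h\alpha+2gh\alpha+g\chi)D\le\Theta D .
\]
This proves \eqref{e:contr}. As $R+\hH>0$ and $\hG>0$, both $u$ and $z$ tend to zero.

(ii) Now $\Gamma=0$. Assume that the subproblems are uniquely solvable, so that $2R+H>0$ and $2W+G+\rho L>0$.

If $\hH$ is not positive definite, then $Hv=\eta Rv$ for some $v\ne0$ and $\eta\in(-2,-1]$. The input step is $(2R+H)U^{q+1}=HU^q$. From $U^0=v$ it gives $U^q=\zeta^qv$ with $\zeta=\eta/(2+\eta)\le-1$, which does not converge.

If $\hG$ is not positive definite, consider $X(w)=2W+wG+\rho L/w$. Then $X(1)>0$ and $X(2)=2\hG$, so $X(w)v=0$ for some $w\in(1,2]$ and $v\ne0$. Put $\zeta=1/(1-w)\le-1$. The sequences $z=\zeta^qv$ and $L\lambda=(\rho/w)\zeta^qLv$ satisfy \eqref{e:eZ} and \eqref{e:eL}, because $\delta z=wz^+$. They are therefore the errors of a run of the algorithm, and $Z^q$ does not converge.
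\end{proof}

\begin{remark}\label{r:nec}
The failure is not confined to $B_i=0$. If, in the last two paragraphs, $\hG$ or $\hH$ has a negative eigenvalue, one can take $\zeta<-1$. By continuity of eigenvalues, the iteration is then unstable for all sufficiently small $B_i$. Moreover, the argument for $\hG$ applies to arbitrary dynamics when $\mathbb U$ is a single point, since then $u=0$.
\end{remark}

\section{Proof of Theorem~\ref{t:rate}}\label{ap:rate}
The upper bound splits a vector into its consensus and disagreement parts, as in \cite{EXTRA}. The lower bound computes the sum of the transformed eigenvalues of the iteration and then controls their distribution by an inertia count. The count uses a standard fact about symmetric matrix polynomials; see \cite{GLR} for the general theory.

\begin{lemma}\label{l:inertia}
Let $\Xi(t)$ be a real symmetric matrix polynomial that is nonsingular at $a<b$. Let $\nu(t)$ be its number of negative eigenvalues. Then $\det\Xi$ has at least $|\nu(a)-\nu(b)|$ roots in $(a,b)$, counted with multiplicity.
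\end{lemma}
\begin{proof}
The function $\nu$ is constant between roots. Across a root $t_0$ it changes by at most $k=\dim\ker\Xi(t_0)$. In a basis extending one of this kernel, $k$ columns of $\Xi(t)$ are divisible by $t-t_0$. So the root has multiplicity at least $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(i)]
Here $g=h=1$. Put $\kappa_0=(1+\gamma/\underline w)\kappa$ and $\chi_0=1+4(\overline w+\gamma)/(\rho\ell)$. A vector that is $\hG$-orthogonal to a subspace has the least $\hG$-norm in its coset. In particular, its $\hG$-norm is at most that of the Euclidean-orthogonal representative.

Applied to $\ker L$, this gives $\chi\le\chi_0$. Next let $v\in\ker L$ be $\hG$-orthogonal to $\cZ$, and let $v'$ be its Euclidean projection on $\cZ^\perp$. Then $v'\in\ker L$ and $\|v'\|_W^2\ge\underline w\|v'\|^2$, so
\[
\|v\|_{\hG}^2\le\|v'\|_{\hG}^2\le(1+\gamma/\underline w)\|v'\|_W^2\le\kappa_0\|v\|_S^2 .
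\]
Any $z$ that is $\hG$-orthogonal to $\cZ$ can be written as $v+z'$, with $v$ as above and $z'$ being $\hG$-orthogonal to $\ker L$. Then $\|z'\|_{\hG}^2\le\chi_0\|z\|_{\hL}^2$. Since $S\le\hG$, also $\|v\|_S\le\|z\|_S+\sqrt{\chi_0}\|z\|_{\hL}$. Hence
\[
\|z\|_{\hG}^2=\|v\|_{\hG}^2+\|z'\|_{\hG}^2\le\big(\kappa_0(1+\chi_0)+\chi_0\big)\|z\|_{S+\hL}^2 .
\]
Thus $\alpha\le3\kappa_0\chi_0$ and $\Theta\le28\kappa_0\chi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(ii) and (iii)]
\emph{Step 1: the linear recursion.} Let $\underline s=\sigma_{\min}(S)$. Factor $L=K^TK$, where $K$ has full row rank $s_\mu=(N-1)n$, and put $\mu=K\lambda$. As shown in Appendix~\ref{ap:main}, $z$ stays in the $\hG$-orthogonal complement $\mathbb T$ of $\cZ$. Fix a basis of $\mathbb T$. From now on, $G,W,S,L$ denote the restrictions of these quadratic forms to $\mathbb T$, and $C,K$ the restrictions of these maps. Put
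\[
s_u=Nm\cN,\qquad s_z=\dim\mathbb T,\qquad \mathbb T_0=\{z\in\mathbb T:Kz=0\}.
\]
The consensus subspace is $\mathbb T_0\oplus\cZ$. So $n_0:=\dim\mathbb T_0=s_z-s_\mu$ lies between $1$ and $n$, and $S$ is positive definite on $\mathbb T_0$.

By \eqref{e:err}, $\theta=\col\{u,z,\mu\}$ satisfies $M_1\theta^++M_2(\theta^+-\theta)=0$ with
\[
M_1=\begin{bmatrix}2P&-2C&0\\-2C^T&2W&K^T\\0&-K&0\end{bmatrix},\qquad
M_2=\begin{bmatrix}H&0&0\\2C^T&G&0\\0&0&\rho^{-1}I\end{bmatrix}.
\]
The matrix $M_1+M_2$ is invertible, because $2P+H>0$ and $2W+G+\rho L>0$. Every $\theta^0$ arises from some initial point. Thus $r$ is the spectral radius of $M=(M_1+M_2)^{-1}M_2$, and $r<1$ by Theorem~\ref{t:main}.

Let $\zeta_k$ be the $s_u+s_z+s_\mu$ eigenvalues of $M$. The roots of $\pi(t)=\det(tM_1-M_2)$ are $t_k=\zeta_k/(1-\zeta_k)$, and
\begin{equation}\label{e:strip}
0<\operatorname{Re}t_k+\frac12=\frac12\operatorname{Re}\frac{1+\zeta_k}{1-\zeta_k}\le\tau .
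\end{equation}

\emph{Step 2: a symmetric form of $\pi$.} Choose $\Phi$ with $\Phi^T(2P)\Phi=I$ and $\Phi^TH\Phi=\Omega=\diag\{\eta_j\}$. Since $H>-R\ge-P$, all $\eta_j>-1/2$. Put $F=2(I+\Omega)^{1/2}\Phi^TC$. Eliminating the first and third blocks of $tM_1-M_2$ leaves the Schur complement
\begin{align*}
\Psi(t)&=2tW-G-\rho t^2L-4t(t+1)C^T\Phi(tI-\Omega)^{-1}\Phi^TC\\
&=2tS-G-\rho t^2L-tF^T(tI-\Omega)^{-1}F .
\end{align*}
The second line uses $\frac{t+1}{t-\eta_j}=1+\frac{1+\eta_j}{t-\eta_j}$ and $\Phi\Phi^T=(2P)^{-1}$. Up to a nonzero constant factor,
\begin{equation}\label{e:pi}
\pi(t)=\det(tI-\Omega)\det\Psi(t).
\end{equation}

\emph{Step 3: the sum of the roots.} As $t\to\infty$,
\[
\Psi(t)=-\rho t^2L+2tS-Y+O(1/t),\qquad Y=G+F^TF .
\]
Let $\mathbb T_1$ be the $S$-orthogonal complement of $\mathbb T_0$ in $\mathbb T$. With respect to $\mathbb T_0\oplus\mathbb T_1$, one has $S_{00}>0$, $L_{11}>0$ and
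\[
\Psi_{00}=2tS_{00}-Y_{00}+O(1/t),\qquad\Psi_{01}=O(1),\qquad\Psi_{11}=-\rho t^2L_{11}+2tS_{11}+O(1).
\]
Since $\Psi_{01}\Psi_{11}^{-1}\Psi_{10}=O(t^{-2})$, the two leading coefficients in \eqref{e:pi} give
\begin{equation}\label{e:trace}
\sum_kt_k-\sum_j\eta_j=\frac12\tr(S_{00}^{-1}Y_{00})+\frac2\rho\tr(L_{11}^{-1}S_{11}).
\end{equation}

For the first trace, note that $F^TF=2(W-S)+C^TP^{-1}HP^{-1}C$. The vector $v=P^{-1}Cz$ is the minimizer in \eqref{e:S}, so $v^THv\ge-\|v\|_R^2\ge-\|z\|_S^2$. Thus $F^TF\ge2W-3S$. Admissibility gives $G_{00}\ge-W_{00}$, and therefore $Y_{00}\ge W_{00}-3S_{00}$. The eigenvalues of $S_{00}^{-1}W_{00}$ are positive and the largest is $\kappa$. Hence the first trace is at least $\kappa-3n_0$.

The second trace is at least $\underline s/\ell$. This is clear if $\underline s=0$. Otherwise $\mathbb T=\mathbb R^{Nn}$. Take a unit eigenvector of $\mathcal L\otimes I_n$ for the eigenvalue $\ell$, and let $f$ be its component in $\mathbb T_1$. The two differ by a consensus vector, so $\|f\|\ge1$ and $\|f\|_L^2=\ell$. Thus $\|f\|_S^2/\|f\|_L^2\ge\underline s/\ell$.

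As $N\ge2$, one has $s_z+s_\mu=n_0+2(N-1)n\ge3n_0$. Adding $(s_z+s_\mu)/2$ to \eqref{e:trace} now gives
\begin{equation}\label{e:sumlow}
\sum_k\Big(\operatorname{Re}t_k+\frac12\Big)-\sum_j\Big(\eta_j+\frac12\Big)\ge\frac\kappa2+\frac{2\underline s}{\rho\ell}.
\end{equation}

\emph{Step 4: counting the roots.} Consider
\[
\Xi(t)=\begin{bmatrix}tI-\Omega&tF\\tF^T&t(2tS-G-\rho t^2L)\end{bmatrix}.
\]
Its Schur complement is $t\Psi(t)$, so $\det\Xi(t)$ is a nonzero multiple of $t^{s_z}\pi(t)$. Let $\phi(t)=\#\{j:\eta_j>t\}$. By Cauchy interlacing, the number $\nu(t)$ of negative eigenvalues of $\Xi(t)$ satisfies
\begin{equation}\label{e:inter}
\phi(t)\le\nu(t)\le\phi(t)+s_z .
\end{equation}
By \eqref{e:strip}, $\Xi(-1/2)$ is nonsingular, and $\phi(-1/2)=s_u$. Let $t>-1/2$ be such that $\Xi(t)$ is nonsingular. Lemma~\ref{l:inertia} gives at least $s_u-\phi(t)-s_z$ roots of $\det\Xi$ in $(-1/2,t)$, and hence at least $s_u-\phi(t)-2s_z$ roots of $\pi$ there. Consequently,
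\[
\#\{k:\operatorname{Re}t_k>t\}\le\phi(t)+3s_z+s_\mu\le\phi(t)+4Nn .
\]
This holds for all but finitely many $t>-1/2$. Integrating over $(-1/2,\tau-1/2)$ and using \eqref{e:strip} gives
\[
\sum_k\Big(\operatorname{Re}t_k+\frac12\Big)\le\sum_j\Big(\eta_j+\frac12\Big)+4Nn\,\tau .
\]
Comparison with \eqref{e:sumlow} proves (ii).

Under the hypothesis of (iii), the min--max principle gives $\phi(t)>Nn\ge s_z$ for $t<\eta$. By \eqref{e:inter}, $\nu(t)>s_z$ for such $t$, whereas $\nu(t)\le s_z$ for large $t$. Lemma~\ref{l:inertia}, with its left endpoint tending to $\eta$ from below, yields a real root $t_k\ge\eta>0$ of $\pi$. Then $\tau\ge1/(1-\zeta_k)=1+t_k\ge1+\eta$.
\end{proof}

\end{document}
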